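# Exponential Sample Complexity of the Hitting Function in the Normal Hierarchical Model for Random Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Ralescu proposed a Normal hierarchical model for random intervals and estimated its parameters from the empirical hitting function on test intervals. We study the limits of all estimators based on this statistic, when the location and shape variables are jointly Normal. Let $\kappa$ be the ratio of the mean of the shape variable to its standard deviation, and let $r$ be the larger of its absolute correlations with the two unsorted endpoints. As the mean grows with the other parameters fixed, the statistic cannot be distinguished from a Normal sample with its pairing removed until the sample size reaches $n_*=\text{const}\cdot\kappa^2\exp\{\kappa^2/(1+r^2)\}$. We find the constant and the limiting total variation distance, and we show that this exponent is necessary and sufficient for consistent estimation. We also prove that an unpaired Normal sample with correlation $\rho$ has Fisher information of order $\delta^{-2}\min\{n,\sqrt{\log(e+n\sqrt\delta)/\delta},1/\delta\}$, where $\delta=1-|\rho|$, for all $n$ and $\rho$. In the simulation design of Sun and Ralescu, $10^8$ intervals do not suffice to tell a location variance of 10 from one of 9 reliably.

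## 1. Introduction

Measurements such as daily temperature ranges are naturally recorded as intervals and are often modeled as random sets. The basic distributional object of that theory is the hitting function. See Matheron (1975). Sun and Ralescu (2015) fitted a Normal hierarchical model by matching its hitting function to the empirical one over a region of test intervals. They proved that, at a fixed parameter and under regularity conditions, their minimum contrast estimator (MCE) is consistent and asymptotically normal. One may hope to improve it by changing the region, the weight or the discrepancy. Every such variant is a function of the empirical hitting function, so the information in this statistic limits all of them.

The statistic records the left endpoints and the right endpoints, but not which belong together. Data of this kind are called a broken sample. Estimation of a Normal correlation from a broken sample was studied by DeGroot and Goel (1980), and later by Chan and Loh (2001). Bai and Hsing (2005) gave conditions under which dependence cannot be detected consistently, and Jiao et al. (2025) proved that these conditions are sharp. See Gong et al. (2026) for shuffled regression. The impossibility results in these papers compare a dependent law with independence. For Normal data they use a second moment bound that is exponential in $1/(1-|\rho|)$, which does not give the accuracy with which a high correlation can be estimated. Separately, Harchaoui et al. (2020) expanded conditional expectations given a broken sample from a fixed law, and Bi et al. (2026) studied estimation from many independent broken samples.

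The Normal hierarchical model has an additional feature. Its endpoints are the minimum and maximum of a Normal pair, and the laws of these do depend on the correlation. See Basu and Ghosh (1978). The dependence comes entirely from the rare event that the shape variable is negative. The question is when such reversals become visible among the unpaired endpoints.

In this paper we answer that question as the mean length grows with the other parameters fixed. We find the critical sample size with its constant (Theorem 3) and the exact exponent for consistent estimation (Theorem 4). The critical sample already contains exponentially many reversals, so it does not suffice to argue that none occurs. We also determine the Fisher information of a broken Normal sample up to absolute constants, for every sample size and correlation (Theorem 1). While reversals are invisible, this gives the local minimax rate for a nonnegative correlation, with all five parameters unknown (Theorem 2).

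The lower bounds rest on an exchange inequality whose ingredients are not new. Exchanging the partners of two observations is the basic move for tables with fixed margins (Diaconis and Sturmfels (1998)). The decomposition of Hoeffding (1948) was applied to broken samples by Harchaoui et al. (2020). We combine the two into a bound that holds for every $n$. Of our two estimators, one is a localized form of the inner product statistics of Jiao et al. (2025). The other is in the spirit of the supremum tests of Donoho and Jin (2004) and Jager and Wellner (2007).

Section 2 describes the model, Section 3 states the results, and Section 4 applies them to the simulation design of Sun and Ralescu. Section 5 concludes. The theorems are proved in Section 6, and the propositions and lemmas in the Appendix.

## 2. The Normal hierarchical model

### 2.1 Definition

Let $(\epsilon,\eta)$ be bivariate Normal with mean $(0,\mu)$, $\mu>0$, and positive definite covariance matrix $\Sigma$ with entries $\sigma_1^2,\sigma_{12},\sigma_2^2$. The random interval is $A=\epsilon+\eta[a_0,a_0+1]$, and the parameter is $\theta=(a_0,\mu,\Sigma)$. Thus $A=[L,U]$, where
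$$X=\epsilon+a_0\eta,\qquad Y=X+\eta,\qquad L=X\wedge Y,\qquad U=X\vee Y.$$
We call the pair $(X,Y)$ *reversed* if $\eta<0$. This has probability $\Phi(-\kappa)$, where $\kappa=\mu/\sigma_2$.

Since $a_0=EX/\mu$, the parameter is equivalent to the means of $X$ and $Y$, their standard deviations $\sigma_X,\sigma_Y$, and their correlation $\rho$. We write $\theta(\rho')$ for the parameter obtained by changing only this correlation. It has the same $a_0$ and $\mu$, but a different $\Sigma$.

### 2.2 Model properties

Given i.i.d. intervals $A_1,\dots,A_n$, the empirical hitting function is
$$\hat T([a,b])=n^{-1}\#\{i:A_i\cap[a,b]\ne\emptyset\},\qquad a\le b.$$
The *broken sample* of $n$ pairs consists of the unordered list of their first coordinates and the unordered list of their second coordinates.

**Proposition 1.** *The function $\hat T$ and the broken sample of the pairs $(L_i,U_i)$ determine each other.*

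Let $Q_\theta^n$ be the law of this broken sample, and let $B_\theta^n$ be the law of the broken sample of the Normal pairs $(X_i,Y_i)$. Put
$$\tau_n(\theta)=\mathrm{TV}(Q_\theta^n,B_\theta^n),$$
where TV is total variation distance. The two samples coincide when no pair is reversed, so
$$\tau_n(\theta)\le n\Phi(-\kappa).\tag{1}$$

## 3. Estimation from the hitting function

### 3.1 Definitions

Let $Z_1,\dots,Z_n$ be i.i.d. with a positive density $p$ on $\mathbb R^2$. Let $\mathcal B_n$ be the $\sigma$-field generated by their broken sample, and $B_p^n$ its law. If $\int\nu=0$ and $\int\nu^2/p<\infty$, define
$$\|\nu\|_{p,n}^2=E\Big(E\Big[\sum_{i=1}^n\frac{\nu}{p}(Z_i)\,\Big|\,\mathcal B_n\Big]\Big)^2\le n\int\frac{\nu^2}{p}.\tag{2}$$
Then $\|\cdot\|_{p,n}$ is a seminorm, and its square is the Fisher information of the broken sample in the direction $\nu$.

We will use paths $p_t$ that are Normal or linear in $t$. Along such a path, the derivative of the probability of $F\in\mathcal B_n$ is the expectation of the conditional score times $1_F-\frac12$. Hence
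$$\mathrm{TV}(B_{p_0}^n,B_{p_1}^n)\le\frac12\int_0^1\|\partial_tp_t\|_{p_t,n}\,dt.\tag{3}$$

**Definition 1.** An *exchange kernel* is a function $M(x,y,x',y')$ that changes sign when $x,x'$ are interchanged, and also when $y,y'$ are interchanged. Its marginal and its energy are
$$\bar M(x,y)=\iint M\,dx'dy',\qquad \mathcal E_p(M)=\int_{\mathbb R^4}\frac{M^2}{p(x,y)p(x',y')}.$$

Let $\varphi_\rho$ be the standard bivariate Normal density with correlation $\rho$. Define
$$I_n(\rho)=\|\partial_\rho\varphi_\rho\|^2_{\varphi_\rho,n},\qquad m(n,\delta)=\min\Big\{n,\ \sqrt{\frac{\log(e+n\sqrt\delta)}{\delta}},\ \frac1\delta\Big\}.$$

To define the critical sample size, put
$$b_X=a_0+\frac{\sigma_{12}}{\sigma_2^2},\qquad b_Y=b_X+1,\qquad s^2=\frac{\det\Sigma}{\sigma_2^4}.$$
The correlation of $\eta$ with $j\in\{X,Y\}$ is $r_j=b_j/\sqrt{s^2+b_j^2}$. Let $r=\max(|r_X|,|r_Y|)$, which lies in $(0,1)$. Label $b_X,b_Y$ as $b,b'$ with $|b|\ge|b'|$. Set $\iota=2$ if $|b|=|b'|$ and $\iota=1$ otherwise. Finally, let
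$$K=\frac{|b|(s^2+2b^2)}{(s^2+b^2)(s^2+2b^2-bb')},\qquad n_*(\theta)=\frac{2\pi\sqrt{1-r^4}}{\iota K^2}\,\kappa^2\exp\Big(\frac{\kappa^2}{1+r^2}\Big).\tag{4}$$

### 3.2 Theoretical results

We begin with the exchange inequality.

**Proposition 2.** *If $M$ is an exchange kernel of finite energy, then $\|\bar M\|_{p,n}^2\le\frac12\mathcal E_p(M)$ for every $n$.*

The next two theorems are finite-sample statements.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $|\rho|<1$, with $\delta=1-|\rho|$,*
$$c\,\delta^{-2}m(n,\delta)\le I_n(\rho)\le C\,\delta^{-2}m(n,\delta).$$
*Moreover, $I_n(\rho)\le2\delta^{-3}$, and $I_n(\rho)\le\frac{11}{8}\delta^{-3}$ if $|\rho|\ge\frac13$.*

**Theorem 2.** *Let $n\ge1$, $0<\delta_0\le1$ and $e_n=\delta_0/\sqrt{m(n,\delta_0)}$.*

*(a) There is an absolute constant $c>0$ with the following property. Put $\rho_0=1-\delta_0$ and $\rho_1=\rho_0+2ce_n$. For every $\theta$ and every estimator $\hat\rho$ based on $\hat T$, with $\theta_i=\theta(\rho_i)$,*
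$$\max_{i=0,1}P_{\theta_i}(|\hat\rho-\rho_i|\ge ce_n)\ge\tfrac38-\max_{i=0,1}\tau_n(\theta_i).$$

*(b) There is an estimator depending only on $\hat T$, $n$ and $\delta_0$ such that, for every $\gamma>0$ and every $\theta$ with $\delta_0/2\le1-\rho\le\delta_0$,*
$$P_\theta(|\hat\rho-\rho|>C_\gamma e_n)\le\gamma+\tau_n(\theta),$$
*where $C_\gamma$ depends only on $\gamma$.*

**Remark 1.** As long as $\tau_n$ is small, the best relative error for $\delta=1-\rho$ has three regimes. It is of order $n^{-1/2}$ for $n\le\delta^{-1/2}$. It then decreases only like $(\delta/\log(e+n\sqrt\delta))^{1/4}$. Once $\log n$ is of order $1/\delta$, it stays at order $\delta^{1/2}$.

It remains to find how long $\tau_n$ stays small.

**Assumption 1.** *The parameters $a_0$ and $\Sigma$ are fixed, $\mu\to\infty$, and $n=n(\mu)$.*

**Theorem 3.** *Under Assumption 1, if $n/n_*(\theta)\to\lambda\in[0,\infty]$, then*
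$$\tau_n(\theta)\longrightarrow2\Phi(\sqrt\lambda/2)-1.$$

Since $r<1$, the expected number of reversals at the critical size, $n_*\Phi(-\kappa)$, is exponentially large in $\kappa^2$.

Let $\sigma_+\ge\sigma_-$ be the numbers $\sigma_X,\sigma_Y$ in decreasing order. Then $\log n_*\sim\mu^2/\Gamma(\rho)$, where
$$\Gamma(\rho)=\sigma_2^2(1+r^2)=\sigma_+^2+\sigma_-^2-2\rho\sigma_+\sigma_-+(\sigma_+-\rho\sigma_-)^2.\tag{5}$$
This function is strictly decreasing on $[-1,1]$.

**Theorem 4.** *Under Assumption 1, fix $-1<\rho_0<\rho_1<1$. There is an estimator based on $\hat T$ that converges in probability to $\rho$ under $\theta(\rho)$, for every $\rho\in[\rho_0,\rho_1]$, if and only if*
$$\liminf_{\mu\to\infty}\frac{\log n}{\mu^2}\ge\frac1{\Gamma(\rho_1)}.\tag{6}$$
*When (6) holds, the estimator can be chosen to depend only on $\hat T$ and $n$.*

By contrast, the sample correlation of the paired endpoints is consistent under Assumption 1 whenever $n\to\infty$.

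## 4. A numerical example

Sun and Ralescu simulate with $a_0=1$, $\mu=20$ and the first of the matrices
$$\Sigma_0=\begin{bmatrix}10&1\\1&10\end{bmatrix},\qquad \Sigma_1=\begin{bmatrix}9&1.75\\1.75&9.5\end{bmatrix}.$$
Both give $X\sim N(20,22)$ and $Y\sim N(40,54)$. The covariances of $X$ and $Y$ are $33$ and $33.25$, so the values of $1-\rho$ are $\delta_0\approx0.042573$ and $\delta_1\approx0.035320$. Both reversal probabilities are below $1.3\times10^{-10}$. By (1), (3) and Theorem 1, for every $n\le10^8$,
$$\mathrm{TV}(Q_{\theta_0}^n,Q_{\theta_1}^n)\le\sqrt{11/8}\,\big(\delta_1^{-1/2}-\delta_0^{-1/2}\big)+0.026<0.6.$$
Hence every estimator of $\sigma_1^2$ based on $\hat T$ errs by at least $1/2$, with probability greater than $0.2$, under one of the two matrices. This covers every region, weight and contrast function, including those chosen from $\hat T$.

At $\Sigma_0$, formula (4) gives $n_*\approx2\times10^{12}$. This figure is only indicative, since Theorem 3 is a limit statement.

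**Remark 2.** These bounds are compatible with the theorems of Sun and Ralescu, in which $\theta$ is fixed and $n\to\infty$. Their numerical search also starts from moment estimates that use the pairing, so its output need not be a function of $\hat T$ alone.

## 5. Conclusion

When the mean length is large relative to its standard deviation, no contrast function built on test intervals can avoid an exponential sample size. We have found the exact exponent, and the order of the accuracy available before reversals become visible. Doing better requires the pairing of the endpoints, which can be obtained, for example, from two-point test sets. We have not optimized the constants in Theorems 1 and 2, and we do not claim that the original MCE attains the bounds.

## 6. Proofs

The letters $c,C$ denote positive constants that may change from line to line. Write $N_{a,v}$ for the $N(a,v)$ density, and $\varphi=N_{0,1}$. Completing the square gives, for $v<2w$,
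$$\frac{N_{0,v}^2}{N_{a,w}}=\frac{w}{\sqrt{v(2w-v)}}\exp\Big(\frac{a^2}{2w-v}\Big)N_{-\frac{av}{2w-v},\,\frac{vw}{2w-v}}.\tag{7}$$

### 6.1 Proof of Theorem 1

By changing the sign of $Y$, assume $\rho\ge0$. Let $g(x,y,x',y')$ be the density of $(\sqrt\rho\,W_0+\sqrt\delta\,W_i)_{i=1}^4$, where the $W_i$ are independent standard Normal variables. Since $g$ is symmetric,
$$M=\delta^{-2}(x-x')(y-y')g$$
is an exchange kernel. Given $W_0=z$, integration over $x',y'$ replaces the factor in front of $g$ by $\delta^{-2}(x-\sqrt\rho z)(y-\sqrt\rho z)$. Thus $\bar M=\partial_x\partial_y\varphi_\rho$. This equals $\partial_\rho\varphi_\rho$ by the identity of Plackett (1954).

Use the orthonormal coordinates
$$w_1=\tfrac{x+y+x'+y'}2,\quad w_2=\tfrac{x+y-x'-y'}2,\quad w_3=\tfrac{x-y-x'+y'}2,\quad w_4=\tfrac{x-y+x'-y'}2,$$
in which $(x-x')(y-y')=w_2^2-w_3^2$. They are independent under $g$, with variances $(1+3\rho,\delta,\delta,\delta)$. They are also independent under $\varphi_\rho\otimes\varphi_\rho$, with variances $(1+\rho,1+\rho,\delta,\delta)$.

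Put $t=(1+\rho)/(1+3\rho)\in(\frac12,1]$. By (7), $g^2/(\varphi_\rho\otimes\varphi_\rho)$ equals $(1+\rho)t/\delta$ times a product of centered Normal densities with variances $(v_1,t\delta,\delta,\delta)$, where $v_1\ge1/\delta$. Therefore
$$\tfrac12\mathcal E_{\varphi_\rho}(M)=\frac{F(t)}{\delta^3},\qquad F(t)=\frac{t^2(3t^2-2t+3)}{3t-1}.$$
The numerator is convex and the denominator is positive and linear. So the maximum of $F$ on a subinterval of $[\frac12,1]$ is attained at an endpoint. We have $F(\frac12)=\frac{11}8$, $F(\frac23)=\frac43$ and $F(1)=2$, and Proposition 2 gives both explicit bounds.

Next, $M_B=M1\{|w_1|\le B\}$ is also an exchange kernel. Since $v_1\ge1/\delta$, its energy is at most $CB\delta^{-5/2}$. The remainder satisfies
$$(\bar M-\bar M_B)/\varphi_\rho=\delta^{-2}E_g\big[(w_2^2-w_3^2)1\{|w_1|>B\}\mid x,y\big].$$
By Jensen's inequality, its second moment is at most $4\delta^{-2}e^{-B^2/8}$. Proposition 2 and (2) give
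$$I_n(\rho)\le C\delta^{-2}\big(B\delta^{-1/2}+ne^{-B^2/8}\big).$$
The choice $B^2=8\log(e+n\sqrt\delta)$ yields the middle term of $m(n,\delta)$. Finally, (2) gives $I_n(\rho)\le n(1+\rho^2)/(1-\rho^2)^2\le n\delta^{-2}$. This proves the upper bound.

For $\delta\le\frac12$, the lower bound is the Cramér–Rao inequality applied to the statistic of Lemma 1, with $\delta_0=\delta$. For $\delta>\frac12$, use $n\bar X\bar Y$. It has mean $\rho$ and variance $1+\rho^2$, so $I_n(\rho)\ge\frac12$. ∎

### 6.2 Proof of Theorem 2

(a) For $\delta_0/2\le1-\rho\le\delta_0$, Theorem 1 gives $I_n(\rho)\le Ce_n^{-2}$. If $c$ is small enough, then $\rho_1$ lies in this range and (3) gives $\mathrm{TV}(B^n_{\theta_0},B^n_{\theta_1})\le\frac14$. The events $\{|\hat\rho-\rho_i|<ce_n\}$ are disjoint. Hence the two error probabilities sum to at least $\frac34-\tau_n(\theta_0)-\tau_n(\theta_1)$.

(b) If $n\le2$ or $\delta_0>\frac12$, then $m(n,\delta_0)\le2$ and the constant estimator $1-\delta_0$ suffices.

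Otherwise, first suppose that the data are a broken sample from $\varphi_\rho$. With $S$ and $g$ from Lemma 1, minimize $|S-g(\rho)|$ over the given range of $\rho$. The mean squared error of the minimizer is at most $Ce_n^2$.

For unknown means and variances, apply this estimator after the randomized transformation of Lemma 2. By that lemma and Chebyshev's inequality, its error exceeds $C_\gamma e_n$ with probability at most $\gamma/2$. Taking the median over the randomization gives a nonrandomized estimator and at most doubles this probability. Passing from $B_\theta^n$ to $Q_\theta^n$ adds at most $\tau_n(\theta)$. ∎

### 6.3 Proof of Theorem 3

We split the effect of sorting into two parts. One has a nearly additive score and determines the limit. The other has zero marginals and is invisible by Proposition 2.

A common increasing affine map of the endpoints does not change $\tau_n$. We may therefore assume
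$$X=Z+b_X\eta,\qquad Y=Z+b_Y\eta,$$
where $Z\sim N(0,s^2)$ and $\eta\sim N(\kappa,1)$ are independent. Let $f,f_X,f_Y$ be the joint and marginal densities. Constants may now depend on $s$ and $b_X$, and $\kappa$ is large.

**Step 1: truncation.** Choose $R_0,R$ with $2/(1+r^2)<R_0^2<R^2<1/r^2$, and put $\gamma=1-rR>0$. Let $d(x,y)$ be the Mahalanobis distance from the mean, and let $D=\{d\le R\kappa\}$. Take a smooth function $0\le\chi\le1$, supported in $D$, equal to 1 on $\{d\le R_0\kappa\}$, and with uniformly bounded gradient. Then
$$P(\chi(X,Y)<1)\le e^{-R_0^2\kappa^2/2}=o(1/n_*).\tag{8}$$

On $D$, both $E[\eta\mid X=x]$ and $E[\eta\mid Y=y]$ are at least $\gamma\kappa$. Evaluating the conditional densities of $\eta$ at zero gives
$$f(u,u)\le Ce^{-\gamma^2\kappa^2/2}\min\{f_X(u),f_Y(u)\},\qquad (u,u)\in D.\tag{9}$$
Also,
$$\partial_y\log f=\frac{E[\eta\mid X=x]-(y-x)}{1-r_X^2},\qquad -\partial_x\log f=\frac{E[\eta\mid Y=y]-(y-x)}{1-r_Y^2}.$$
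Both are at least $\gamma\kappa$ on $D^-=D\cap\{y\le x\}$. Since $D$ is a superlevel set of $f$, decreasing $x$ or increasing $y$ toward the diagonal never leaves $D^-$. Thus, for $(x,y)\in D^-$ and $y\le y'\le x'\le x$,
$$(x',y')\in D^-,\qquad f(x,y)\le f(x',y')\,e^{-\gamma\kappa(x-x'+y'-y)}.\tag{10}$$
In particular $(u,u)\in D^-$ for $u=(x+y)/2$. As $\log f$ is quadratic,
$$\log f(y,x)-\log f(x,y)=(x-y)(\partial_y-\partial_x)\log f(u,u)\ge0\quad\text{on }D^-.\tag{11}$$

**Step 2: the change in the marginals.** Define
$$G(u)=\iint_{y<u<x}\chi f,\qquad \bar G(u)=\iint_{y<u<x}f.$$
The densities of $L$ and $U$ are $f_X+\bar G'$ and $f_Y-\bar G'$. We have
$$G'(u)=\int_0^\infty\big[(\chi f)(u+t,u)-(\chi f)(u,u-t)\big]dt,$$
and the same formula without $\chi$ holds for $\bar G'$. By (10), $G$ and $G'$ vanish unless $(u,u)\in D$, and
$$G(u)\le C\kappa^{-2}f(u,u),\qquad |G'(u)|\le C\kappa^{-1}f(u,u).\tag{12}$$

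Since $f(u,u)=\varphi(\kappa)N_{0,s^2}(u)$, identity (7) gives, for $j\in\{X,Y\}$,
$$\frac{f(u,u)^2}{f_j(u)}=\frac{e^{-\kappa^2/(1+r_j^2)}}{2\pi\sqrt{1-r_j^4}}\,N_{u_j,v_j}(u),\qquad u_j=-\frac{b_js^2\kappa}{s^2+2b_j^2},\tag{13}$$
where $v_j$ does not depend on $\kappa$.

Call $j$ *dominant* if $|r_j|=r$. For dominant $j$,
$$d(u_j,u_j)^2=\frac{(1+3r^2)\kappa^2}{(1+r^2)^2}<\frac{2\kappa^2}{1+r^2},$$
so $\chi=1$ within distance $c\kappa$ of $(u_j,u_j)$. At $(u,u)$, the slopes $\partial_y\log f$ and $-\partial_x\log f$ are $\alpha_X=\kappa+b_Xu/s^2$ and $\alpha_Y=\kappa+b_Yu/s^2$. For bounded $u-u_j$ they equal, in some order,
$$\frac{s^2+b^2}{s^2+2b^2}\,\kappa+O(1)\qquad\text{and}\qquad\frac{s^2+2b^2-bb'}{s^2+2b^2}\,\kappa+O(1).$$
Both are positive and of order $\kappa$. The function $\log f$ is concave with a fixed Hessian. Rescaling the integration variables by $\kappa$ and using dominated convergence, we obtain, uniformly for bounded $u-u_j$,
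$$|G'(u)|\sim|\bar G'(u)|\sim\Big|\frac1{\alpha_Y}-\frac1{\alpha_X}\Big|f(u,u)\sim\frac K\kappa f(u,u),\qquad \bar G(u)\sim\frac{f(u,u)}{\alpha_X\alpha_Y}.\tag{14}$$

By (12)–(14), $\int G'^2/f_j\sim1/(\iota n_*)$ for dominant $j$, and this integral is $o(1/n_*)$ otherwise. Put
$$\ell(x,y)=\frac{G'(x)}{f_X(x)}-\frac{G'(y)}{f_Y(y)}.$$
We claim that
$$E\ell=0,\qquad E\ell^2\sim1/n_*.\tag{15}$$
Only the cross term in the case $\iota=2$ needs attention. In that case $u_X=-u_Y$ is positive and of order $\kappa$. By (12) and (13), all but an arbitrarily small fraction of the two squared norms comes from bounded windows around $u_X$ and $u_Y$. If $X$ and $Y$ lie in these windows, the pair is reversed. Given such an $X$, this has probability at most $\Phi(-\gamma\kappa)$. The Cauchy–Schwarz inequality now shows that the cross term is $o(1/n_*)$.

**Step 3: splitting the perturbation.** Let $\tilde p$ be the density obtained from $f$ by sorting a reversed pair $(x,y)$ with probability $\chi(x,y)$. By (8),
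$$\mathrm{TV}(Q_\theta^n,B_{\tilde p}^n)=o(n/n_*).\tag{16}$$
Define the compactly supported Lipschitz function
$$V(x,y)=\int_0^\infty(\chi f)\big((x\vee y)+t,\ (x\wedge y)-t\big)\,dt.$$
Differentiating on each side of the diagonal, and integrating in one variable, gives
$$\tilde p-f=(\partial_x-\partial_y)V,\qquad \int V(u,y)\,dy=\int V(x,u)\,dx=G(u).$$
Note that $|\nabla(\chi f)|\le C\kappa f1_D$. By (10) and (11), if $(x,y)$ is in the support of $V$, then $(x,y)$, $(x,x)$ and $(y,y)$ lie in $D$, and almost everywhere
$$V+|\nabla V|\le C\min\{f(x,y),f(x,x),f(y,y)\}.\tag{17}$$

Fix a smooth $0\le\omega\le1$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Let $k_X(x,\cdot)$ be the probability density proportional to
$$f(y\mid x)\,\omega\big((y-E[Y\mid X=x])/\sqrt\kappa\big).$$
The normalizing constant is independent of $x$ and tends to 1. Both $k_X$ and $\partial_xk_X$ are uniformly bounded, and $|\partial_xk_X|\le C\sqrt\kappa f(y\mid x)$. Define $k_Y(\cdot,y)$ in the same way from $f(x\mid y)$. Put
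$$\nu_1=\partial_x[G(x)k_X(x,y)]-\partial_y[G(y)k_Y(x,y)],\qquad h=\nu_1/f.$$

The first term of $\nu_1$ contributes to $h$ the quantity
$$\frac{G'(x)}{f_X(x)}\,\frac{k_X(x,y)}{f(y\mid x)}+O(\sqrt\kappa)\frac{G(x)}{f_X(x)}.$$
The ratio $k_X/f(y\mid x)$ tends to 1 in conditional mean square, uniformly in $x$. By (12) and (13), $\kappa\int G^2/f_X=O(1/(\kappa n_*))$. The second term of $\nu_1$ is treated in the same way. Together with (9), this gives
$$Eh=0,\qquad \sup|h|\to0,\qquad E(h-\ell)^2=o(1/n_*).\tag{18}$$
Thus $p^\circ=f+\nu_1$ is a density with $p^\circ\ge f/2$, and
$$\tilde p-p^\circ=\partial_x[V-G(x)k_X]-\partial_y[V-G(y)k_Y].\tag{19}$$

**Step 4: the difference (19) is invisible.** Let $p_t=(1-t)p^\circ+t\tilde p$ for $0\le t<1$. Then $p_t\ge(1-t)f/2$ everywhere, and $p_t\ge f/2$ on $\{x<y\}$. Take a smooth density $k_0$ supported in $[-1,1]$, and set
$$N(x,y,x',y')=\partial_x\big[V(x,y)\,k_X(x,y')\,k_0(x'-x)\big],$$
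$$M=N(x,y,x',y')-N(x,y',x',y)-N(x',y,x,y')+N(x',y',x,y).$$
Then $M$ is an exchange kernel. Its last two terms integrate to zero in $x'$, so $\bar M=\partial_x[V-G(x)k_X]$. Moreover,
$$\mathcal E_{p_t}(M)\le8\int N^2\Big[\frac1{p_t(x,y)p_t(x',y')}+\frac1{p_t(x,y')p_t(x',y)}\Big].$$

The support of $N$ has volume $O(\kappa^{5/2})$. On it, $|x'-x|\le1$ and $y'-x\ge\gamma\kappa-\sqrt\kappa>1$. So neither $(x,y')$ nor $(x',y')$ is reversed. The cutoff in $k_X$ gives $f(x,y')\ge e^{-C\kappa}f_X(x)$. Replacing $x$ by $x'$ changes $\log f$ by $O(\kappa)$. Hence both denominators are at least
$$(1-t)\,e^{-C\kappa}f(x,y)f_X(x).$$
By (17), $N^2\le Cf(x,y)f(x,x)$. Using (9), we conclude that
$$\mathcal E_{p_t}(M)\le(1-t)^{-1}e^{C\kappa-\gamma^2\kappa^2/2}.$$
The second term of (19) is handled symmetrically, starting from $\partial_y[V(x,y)k_Y(x',y)k_0(y'-y)]$. Since $(1-t)^{-1/2}$ is integrable, Proposition 2 and (3) yield
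$$\sup_{n\ge1}\mathrm{TV}(B_{p^\circ}^n,B_{\tilde p}^n)\le e^{C\kappa-\gamma^2\kappa^2/4}\to0.\tag{20}$$

**Step 5: the limit.** Suppose that $\lambda<\infty$. By (16) and (20), it is enough to compare $B_f^n$ with $B_{p^\circ}^n$. By (15) and (18), $nEh^2\to\lambda$ and $\sup|h|\to0$. A Taylor expansion and Lindeberg's theorem show that, under $f$, the log likelihood ratio of the paired samples is
$$\sum_i\log\big(1+h(X_i,Y_i)\big)=\sum_i\ell(X_i,Y_i)-\lambda/2+o_P(1),$$
and that it converges in law to $N(-\lambda/2,\lambda)$. The total variation distance between the paired samples therefore tends to $2\Phi(\sqrt\lambda/2)-1$. This bounds the distance between the broken samples from above.

The sum $\sum_i\ell(X_i,Y_i)$ is a function of the broken sample. Its limit law is $N(0,\lambda)$ under $f$. By Le Cam's third lemma (van der Vaart (1998), Example 6.7), it is $N(\lambda,\lambda)$ under $p^\circ$. For $\lambda>0$, the event $\{\sum_i\ell>\lambda/2\}$ thus attains the upper bound in the limit.

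Finally, suppose that $\lambda=\infty$. Choose a dominant $j$ and put $q(u)=1\{|u-u_j|\le1\}\bar G'(u)/f_j(u)$. Then $\sup|q|\to0$ by (9) and (14). Average $q$ over the corresponding list of endpoints. By (13) and (14), the means of this average under $Q_\theta^n$ and $B_\theta^n$ differ by $\int q^2f_j\asymp1/n_*$. Both variances are $O(1/(nn_*))$. Chebyshev's inequality gives $\tau_n\to1$. ∎

### 6.4 Proof of Theorem 4

Suppose that (6) fails. By continuity of $\Gamma$, along a subsequence we have $n=o(n_*(\theta(\rho)))$ for all $\rho$ close enough to $\rho_1$. By (3) and Theorem 1, we can choose two distinct such values in $[\rho_0,\rho_1]$ whose broken Normal samples are within total variation $\frac12$ for every $n$. By Theorem 3, the corresponding laws of $\hat T$ are within $\frac12+o(1)$. No estimator is consistent at both values.

For the converse, define a distance between laws on $\mathbb R$ by
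$$\Delta(P,P')=\sup_J\big|\sqrt{P(J)}-\sqrt{P'(J)}\big|,$$
where $J$ ranges over half-lines. It is at most the Hellinger distance $\|\sqrt p-\sqrt{p'}\|_2$. Let $\hat P_L,\hat P_U$ be the empirical laws of the two lists. Let $\hat N_L,\hat N_U$ be the Normal laws with the same means and variances, and put
$$\hat\Delta=\max\{\Delta(\hat P_L,\hat N_L),\ \Delta(\hat P_U,\hat N_U),\ n^{-1/2}\}.$$
Let $\hat\Gamma$ be (5) computed from the sample standard deviations of the lists. Our estimator is
$$\hat\rho=\mathop{\rm argmin}_{\rho\in[-1,1]}\Big|\hat\Gamma(\rho)-\frac{(\bar U-\bar L)^2}{-2\log\hat\Delta}\Big|.$$

Fix $\rho\in[\rho_0,\rho_1]$. By (6), $\log n\ge(1-o(1))\log n_*$. The estimator is invariant under a common increasing affine map, so we use the normalization of Section 6.3. Let
$$\Delta_0=\max\{\Delta(P_L,P_X),\Delta(P_U,P_Y)\}.$$
We first show that
$$c(\kappa n_*)^{-1/2}\le\Delta_0\le Cn_*^{-1/2}.\tag{21}$$
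Comparing through the marginals of $\tilde p$, each Hellinger distance is at most $(\int G'^2/f_j)^{1/2}+(2P(\chi<1))^{1/2}$. This gives the upper bound. For the lower bound, take $j$ dominant and the half-line with endpoint $u_j$ that does not contain $b_j\kappa$. Its Normal probability is $q\asymp f_j(u_j)/\kappa$. Sorting changes this probability by $\bar G(u_j)\asymp f(u_j,u_j)/\kappa^2$, which is $o(q)$ by (9). Hence $\Delta_0^2\ge c\bar G(u_j)^2/q$, and (13) proves (21).

Next we bound the sampling error. For a fixed half-line, the binomial Chernoff bound gives
$$P\Big(\big|\sqrt{\hat P_L(J)}-\sqrt{P_L(J)}\big|>t\Big)\le2e^{-nt^2},$$
because Kullback–Leibler divergence dominates squared Hellinger distance. Apply this to the half-lines of probability $k/n$, $0\le k\le n$, and use monotonicity between them. We obtain $\Delta(\hat P_L,P_L)=O_P(\sqrt{\log n/n})$.

Write $L=X-\eta^-$ with $\eta^-=\max(-\eta,0)$. Since $\mathrm{Cov}(X,\eta^-)=-b_X\Phi(-\kappa)$, the mean and variance of $L$ differ from those of $X$ by $O(e^{-\kappa^2/2})$. Its central fourth moment is bounded, so $\Delta(\hat N_L,P_X)=O_P(n^{-1/2}+e^{-\kappa^2/2})$. The same statements hold for $U$. Consequently,
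$$\hat\Delta=\Delta_0+O_P\big(\sqrt{\log n/n}+e^{-\kappa^2/2}\big).$$

If $n\ge\kappa^4n_*$, then (21) gives $\hat\Delta/\Delta_0\to1$ in probability. If $n<\kappa^4n_*$, then $n=n_*^{1+o(1)}$, and we use the last display together with $\hat\Delta\ge n^{-1/2}$. In both cases $-2\log\hat\Delta/\log n_*\to1$ in probability. It follows that
$$\frac{(\bar U-\bar L)^2}{-2\log\hat\Delta}\to\Gamma(\rho)\quad\text{in probability}.$$
Since $\hat\Gamma\to\Gamma$ uniformly in probability and $\Gamma$ is strictly decreasing, $\hat\rho\to\rho$ in probability. ∎

## 7. Appendix

### 7.1 Proof of Proposition 1

The interval $[L_i,U_i]$ misses $[a,b]$ exactly when $L_i>b$ or $U_i<a$, and these events are disjoint. In terms of the empirical distribution functions of the endpoints,
$$\hat T([a,b])=\hat F_L(b)-\hat F_U(a-).$$
Letting $a\to-\infty$ recovers $\hat F_L$, and letting $b\to\infty$ recovers $\hat F_U$. ∎

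### 7.2 Proof of Proposition 2

Put $u(z,z')=M(z,z')/(p(z)p(z'))$ and $u_1=\bar M/p$. Then $u$ is symmetric and square integrable, and $E[u(Z_1,Z_2)\mid Z_1]=u_1(Z_1)$.

Let $F$ be a bounded function of the broken sample. Then
$$E[u(Z_1,Z_2)F]=\int M(z_1,z_2)\,F\prod_{i\ge3}p(z_i).$$
Interchanging $y_1$ and $y_2$ changes the sign of the integrand, so the integral is zero. Hence $E[u(Z_i,Z_j)\mid\mathcal B_n]=0$ for $i\ne j$. It follows that $\sum_iu_1(Z_i)$ has the same conditional expectation given $\mathcal B_n$ as
$$W=\sum_iu_1(Z_i)-\frac1n\sum_{i<j}u(Z_i,Z_j)=\frac1n\sum_iu_1(Z_i)-\frac1n\sum_{i<j}u_2(Z_i,Z_j),$$
where $u_2(z,z')=u(z,z')-u_1(z)-u_1(z')$. The kernel $u_2$ has mean zero in each argument, so all terms on the right are orthogonal. Therefore
$$\|\bar M\|_{p,n}^2\le EW^2=\frac{Eu_1^2}{n}+\frac{n-1}{2n}Eu_2^2\le Eu_1^2+\tfrac12Eu_2^2=\tfrac12Eu^2=\tfrac12\mathcal E_p(M).\qquad∎$$

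### 7.3 Lemma 1

*Let $0<\delta_0\le\frac12$. There is a bounded statistic $S$ of the broken sample, depending only on $n$ and $\delta_0$, with the following property. Under $\varphi_\rho$ with $\delta_0/2\le1-\rho\le\delta_0$, its mean $g(\rho)$ and its variance satisfy*
$$g'(\rho)\ge c/\delta_0,\qquad \mathrm{Var}\,S\le C/m(n,\delta_0),$$
*with absolute constants.*

*Proof.* Put $h=\sqrt{\delta_0}$, $B=\min\{1/h,\sqrt{\log(e+nh)}\}$ and $N=\lfloor B/h\rfloor$. Then $B\ge1$ and $N\ge B/(2h)$. Fix a nonzero smooth $\Psi$ supported in $(0,1)$. For $0\le j<N$, let
$$\Psi_j(x)=c_j\Psi(x/h-j),\qquad \psi_j=\Psi_j'/\varphi,$$
with $c_j$ chosen so that $E\psi_j(X)^2=1$. The $\psi_j$ have mean zero and disjoint supports. On each support $x\le1/h$, and $\varphi$ varies by a factor of at most $e$. Hence $c_j^2\asymp h\varphi(jh)$, and
$$E\psi_j'(X)^2\le\frac C{h^2},\qquad \int\frac{\Psi_j^2}{\varphi}\le Ch^2,\qquad \|\psi_j\|_\infty^2\le\frac C{h\varphi(B)}\le\frac{C(e+nh)}h.\tag{22}$$
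Define
$$S=\frac1{nN}\sum_j\Big(\sum_i\psi_j(X_i)\Big)\Big(\sum_l\psi_j(Y_l)\Big).$$

Let $w_{jk}$ be the squared coefficient of $\psi_j$ on the orthonormal Hermite polynomial $H_k$. Mehler's formula gives $g(\rho)=N^{-1}\sum_j\sum_{k\ge1}w_{jk}\rho^k$. Using $H_k'=\sqrt kH_{k-1}$ and integration by parts, we get
$$\sum_kw_{jk}=1,\qquad \sum_kkw_{jk}=E\psi_j'(X)^2\le\frac C{\delta_0},\qquad \sum_k\frac{w_{jk}}k=\int\frac{\Psi_j^2}\varphi\le C\delta_0.$$
By Markov's inequality, at least half of the weight lies on $1/(4C\delta_0)\le k\le4C/\delta_0$. For these $k$ we have $k\rho^{k-1}\ge c/\delta_0$, which proves the bound on $g'$.

The terms of $S$ with $i\ne l$ form a degenerate U-statistic with variance at most $2/N$. By (22) and the disjointness of the supports, the terms with $i=l$ have total variance at most
$$\frac{\max_j\|\psi_j\|_\infty^2}{nN}\le\frac{C(e+nh)}{nNh}\le C\Big(\frac1n+\frac1N\Big).$$
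Since $\min(n,N)\ge m(n,\delta_0)/2$, the variance bound follows. ∎

### 7.4 Lemma 2

*Let $n\ge3$ and $0<\delta_0\le\frac12$. There is a randomized transformation of a broken Normal sample, depending only on $n$ and $\delta_0$, whose output law $\tilde B_\rho$ does not depend on the means and variances. For every $\gamma>0$, every event $F$ and $\delta_0/2\le1-\rho\le\delta_0$, it satisfies*
$$\tilde B_\rho(F)\le\gamma+C_\gamma B^n_{\varphi_\rho}(F).$$

*Proof.* Put $k=n-1$, and write the two coordinate vectors as
$$\bar X\mathbf 1+\sqrt k\,S_Xv,\qquad \bar Y\mathbf 1+\sqrt k\,S_Yv',$$
where $v,v'$ are unit vectors orthogonal to $\mathbf 1$. Let $t=\log(S_XS_Y)$, $w=\log(S_X/S_Y)$, and
$$\xi=\big(\sqrt n\,\bar X,\ \sqrt{n/\delta_0}\,(\bar Y-\bar X),\ \sqrt k\,t,\ \sqrt{k/\delta_0}\,w\big).$$
The transformation keeps $v,v'$ and replaces $\xi$ by an independent uniform point of $[-1,1]^4$. It acts affinely on each list, so it does not need the pairing. Its output is unaffected by the original means and variances, which we now take to be 0 and 1. It suffices to show that, outside a set of $(v,v')$ of probability $\gamma$, the conditional density of $\xi$ is at least $c_\gamma$ on the cube.

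The first two coordinates of $\xi$ are centered Normal and independent of $(v,v',t,w)$. Their covariance matrix has bounded entries and determinant $(1-\rho^2)/\delta_0\ge\frac12$. So their density is bounded below on $[-1,1]^2$.

Define $\zeta$ by $e^\zeta=(1-\rho\langle v,v'\rangle)/(1-\rho^2)$. In polar coordinates, the conditional density of $(t,w)$ is proportional to
$$q(t,w)=\exp\Big\{-k\big(e^{t+\zeta}-1-t-\zeta\big)-\frac{ke^t(\cosh w-1)}{1-\rho^2}\Big\}.$$
Suppose that $|\zeta|\le A/\sqrt k$. Then $q\ge c_A$ for $|t|\le k^{-1/2}$ and $|w|\le\sqrt{\delta_0/k}$. Also, $\cosh w-1\ge w^2/2$ and Stirling's formula give
$$\iint q\le C_A\sqrt{\delta_0/k}\int e^{-t/2-k(e^t-1-t)}\,dt\le C_A\sqrt{\delta_0}/k.$$
This is the required lower bound for the last two coordinates of $\xi$.

It remains to show that $\sqrt k\,\zeta$ is tight, uniformly in $k$ and $\rho$. Put $z=\operatorname{artanh}\langle v,v'\rangle$ and $z_0=\operatorname{artanh}\rho$. Then $e^\zeta=\cosh(z-z_0)\cosh z_0/\cosh z$, so $|\zeta|\le2|z-z_0|$. Regression of $Y$ on $X$ gives
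$$\sinh z=\frac{\chi_k\sinh z_0+W}{\chi_{k-1}},$$
where $W$ is standard Normal and $\chi_k,\chi_{k-1}$ are chi variables with $k$ and $k-1$ degrees of freedom. Since $|\operatorname{arsinh}(ax+y)-\operatorname{arsinh}x|\le|\log a|+|y|$ for $a>0$,
$$|z-z_0|\le|\log(\chi_k/\chi_{k-1})|+|W|/\chi_{k-1}.$$
The law of the right side does not involve $\rho$, and it is $O_P(k^{-1/2})$. ∎
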